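# The Disk–Annulus Transition in Non-Hermitian Random Matrix Theory: critical windows and universal eigenvalue processes

Claude

*Autonomous unpublished manuscript*

## Abstract

The eigenvalues of a large complex matrix with density proportional to $e^{-N\,\mathrm{tr}\,V(\phi^\dagger\phi)}$ fill a disk or an annulus, and the inner radius jumps from zero to a positive value between the two phases. We find the limiting point processes of the eigenvalues inside the open hole at this transition. The result covers every polynomial $V$ on the phase boundary, with no convexity, one-cut or genericity assumption.

There are two universality classes. In the first, the eigenvalues converge to the zeros of the determinant of an $n\times n$ Gaussian power series, where the integer $n$ increases in steps with the couplings. (Exactly at a step, we show only that every limit is a mixture of the two neighbouring processes.) The second class is an $n\to\infty$ limit of the first, and we compute its density and covariance in closed form. The quartic ensemble of Feinberg and Zee belongs to the second class. Its critical window has width $N^{-1/2}$, and on the disk side of this window the inner radius remains random as $N\to\infty$.

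## 1 Introduction

Feinberg and Zee [1] studied $N\times N$ complex matrices with the distribution
$$P(\phi)=\frac1Z\,e^{-N\,\mathrm{tr}\,V(\phi^\dagger\phi)},\tag{1.1}$$
where $V$ is a polynomial. They found that the eigenvalues fill either a disk or a single annulus. In the quartic ensemble they also found a transition between the two shapes, which was examined further in [2]. The hole does not grow from a point. Instead, a whole disk of positive radius empties at once.

The single ring theorem has since been proved [3, 4] and refined to convergence of the support [5] and to a local law [6]. These results do not describe the transition. The last eigenvalues to leave the hole are invisible in the limiting density, and the results that exclude eigenvalues from the hole do not apply while it is filling. We ask here at which couplings the last eigenvalues leave, what their joint law is, and how much that law depends on $V$.

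A *potential* is a real polynomial of a fixed degree $p$ with positive leading coefficient. Potentials converge when their coefficients do. Let $\mu$ be the limiting distribution of the eigenvalues of $\phi^\dagger\phi$, and put
$$\varrho(V)=\int V'\,d\mu .$$
We shall see that $\varrho>0$ in the disk phase and $\varrho=0$ in the annular phase. In the annular phase define the inner radius $R$ and a dimensionless number $\kappa$ by
$$R^{-2}=\int\frac{d\mu(x)}x,\qquad \kappa=2+R^2V'(0).\tag{1.2}$$
We call $V$ *critical* if $\varrho(V)=0$ and $V$ is a limit of potentials with $\varrho>0$. A critical potential has $\kappa\ge0$ (Lemma 4).

Let $G_0,G_1,\dots$ be independent $n\times n$ matrices of independent standard complex Gaussians. Write $\mathcal Z_{n,\tau}$ for the zero set, in the open unit disk $\mathbb D$, of
$$\det\Big(G_0+\sqrt{\tau/n}\,\sum_{k\ge1}z^kG_k\Big).\tag{1.3}$$
For $n=0$ this set is empty. Convergence of point processes always means convergence in law for the vague topology. Theorem 2 shows that $\mathcal Z_{n,\tau}$ has a limit $\mathcal Z_{\infty,\tau}$ as $n\to\infty$.

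**Theorem 1.** *Let $V$ be critical, with constants $R$ and $\kappa$. Draw $\phi$ from (1.1) with potential $V_N$, where $V_N\to V$ and*
$$\tau_N:=NR^2\varrho(V_N)\longrightarrow\tau\in[0,\infty].$$
*Let $\Xi_N$ be the process of eigenvalues of $\phi/R$ in $\mathbb D$.*

*(a) If $\tau=0$, then $\Xi_N$ converges to the empty process.*

*(b) If $0<\tau<\infty$ and $\kappa=0$, then $\Xi_N$ converges to $\mathcal Z_{\infty,\tau}$.*

*(c) Let $0<\tau<\infty$ and $\kappa>0$. If $|\tau/\kappa-n|<\frac12$ for an integer $n$, then $\Xi_N$ converges to $\mathcal Z_{n,n\kappa}$. If $\tau/\kappa=n+\frac12$, then $\Xi_N$ is tight and every limit is a mixture of $\mathcal Z_{n,n\kappa}$ and $\mathcal Z_{n+1,(n+1)\kappa}$.*

*(d) If $\tau=\infty$, the eigenvalues of $\sqrt{\tau_N}\,\phi/R$ converge to the infinite Ginibre process of density $1/\pi$.*

Every sequence $\tau_N$ has a subsequence converging in $[0,\infty]$. The theorem therefore covers every approach to the phase boundary, including its multicritical points. It makes no claim about local statistics on the circle $|z|=R$.

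**Theorem 2.** *For $0<\tau<\infty$, the limit $\mathcal Z_{\infty,\tau}=\lim_n\mathcal Z_{n,\tau}$ exists and almost surely has infinitely many points. Its mean density is*
$$\frac\tau\pi\,\frac{1+|z|^2}{(1-|z|^2)^3}.\tag{1.4}$$
*For real $f,g\in C_c^\infty(\mathbb D)$, the sums of $f$ and $g$ over its points have covariance*
$$-\frac1{16\pi^2}\iint\Delta f(z)\,\Delta g(w)\,\Psi\Big(\tau\sum_{k\ge1}|z^k-w^k|^2\Big)\,d^2z\,d^2w,\tag{1.5}$$
*where $\Psi(t)=\int_0^\infty s^{-2}\min(s,1)(1-e^{-ts})\,ds$.*

For the ensemble of [1] the result is explicit.

**Corollary 3.** *Fix $g>0$ and $t\in\mathbb R$. Let $V_N(x)=2m^2x+gx^2$ with*
$$m^2=-\sqrt{2g}\,\big(1-tN^{-1/2}\big).$$
*The eigenvalues of $(2g)^{1/4}\phi$ in $\mathbb D$ converge to the empty process if $t\le0$, and to $\mathcal Z_{\infty,t^2}$ if $t>0$. For $t>0$, their smallest modulus converges in law to a non-constant random variable in $(0,1)$.*

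The singular values of this ensemble undergo a Painlevé II transition in a window of width $N^{-2/3}$ [7]. By Theorem 1(a), the hole is still empty throughout that window. In Section 7 we also give sextic ensembles with $\kappa>0$, for which the steps in part (c) occur on the scale $(\log N)/N$.

Several earlier results are close to parts of ours. The process $\mathcal Z_{n,n}$ is the determinantal process of Peres and Virág ($n=1$) and of Krishnapur [8]. Forrester and Ipsen obtained $\mathcal Z_{1,\tau}$ from a rank-one perturbation of a Haar unitary matrix [9]; see also [10]. A finite Laguerre ensemble at a newly born cut, with the nearest-integer rule, was found for Hermitian matrices by Bertola and Lee, following Eynard [11]. They used a specially chosen local perturbation of the potential. To our knowledge, neither the critical eigenvalue statistics of (1.1) nor the process $\mathcal Z_{\infty,\tau}$ has been obtained before.

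The proof has two parts. Section 3 reduces the eigenvalues in the hole to the smallest singular values together with $\mathrm{tr}\,(\phi^\dagger\phi)^{-1}$. It follows the characteristic polynomial method of [12], with parameters familiar from the work of Pickrell and of Olshanski and Vershik [13]. Section 4 finds the joint limit of these quantities. There we use normal families, as Lubinsky does, and discretized potentials, as Totik does [14]. This avoids any regularity assumption on $\mu$.

## 2 Non-Gaussian Ensembles and Their Phase Boundary

Under (1.1) we have $\phi=U_1\,\mathrm{diag}(\sqrt{\sigma_i})\,U_2$. Here $U_1,U_2$ are Haar unitary matrices, independent of each other and of $0\le\sigma_1\le\dots\le\sigma_N$. The $\sigma_i$ have density proportional to
$$\prod_{i<j}(\sigma_i-\sigma_j)^2\prod_ie^{-NV(\sigma_i)}.\tag{2.1}$$
The equilibrium measure $\mu$ minimizes $\int V\,d\mu-\iint\log|x-y|\,d\mu\,d\mu$ among probability measures on $\mathbb R_+=[0,\infty)$. It has compact support and is characterized as follows [15]: for some constant $\ell$, the function
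$$W(x)=V(x)-2\int\log|x-y|\,d\mu(y)-\ell$$
is nonnegative on $\mathbb R_+$ and vanishes on $\operatorname{supp}\mu$.

Let $F(w)=\int d\mu(x)/(w-x)$. Stationarity under $x\mapsto x+\varepsilon x/(w-x)$ gives
$$\big(F(w)-\tfrac12V'(w)\big)^2=-\frac{q(w)}w,\qquad q(w)=\int\frac{wV'(w)-xV'(x)}{w-x}\,d\mu(x)-\frac{wV'(w)^2}4.\tag{2.2}$$
Thus $q$ is a polynomial of degree $2p-1$, with $q(0)=\varrho(V)\ge0$, and
$$d\mu(x)=\frac1\pi\sqrt{q(x)_+/x}\;dx.\tag{2.3}$$
Let $w\uparrow0$ in (2.2). The integral $\int d\mu/x$ is finite exactly when $\varrho(V)=0$, and finiteness is the criterion for an annulus [2, 3, 4]. In that case
$$q'(0)=-(\kappa/2R^2)^2.\tag{2.4}$$

We shall use three standard facts.

*Continuity.* Stationarity under dilations gives $\int xV'\,d\mu=1$. This bounds the coefficients of $q$, and hence the support, locally uniformly in $V$. By uniqueness of the minimizer, $\mu$ and $q$ depend continuously on $V$. By (2.3), so does $W$, uniformly on compact sets.

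*Law of large numbers.* If $V_N\to V$, then $N^{-1}\sum\delta_{\sigma_i}\to\mu$ weakly in probability. For a fixed potential, deviations have probability at most $e^{-cN^2}$ [16]. Changing $V$ to $V_N$ introduces a density of $L^2$ norm $e^{o(N^2)}$, because the normalized free energies of (2.1) are convex in $V$ and so converge locally uniformly.

*Monotonicity.* Adding $\varepsilon x$ to $V$, with $\varepsilon>0$, decreases $(\sigma_1,\dots,\sigma_N)$ stochastically. Indeed, the ordered chamber is a lattice, and the logarithm of (2.1) has positive mixed second derivatives on it. The FKG inequality [17] therefore applies to the decreasing factor $e^{-N\varepsilon\sum\sigma_i}$.

**Lemma 4.** *A potential is critical if and only if $\varrho(V)=0$ and $W(0)=0$. In that case $\kappa\ge0$, and $\varrho(V+\varepsilon x)>0$ for every $\varepsilon>0$.*

*Proof.* If $\varrho>0$, then $0\in\operatorname{supp}\mu$ and $W(0)=0$. This equality passes to limits.

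Conversely, let $\varrho(V)=W(0)=0$. If $\kappa\ne0$, the support avoids $0$ by (2.4), and $W'(0)=\kappa/R^2$. Since $W\ge0$, we get $\kappa\ge0$.

Suppose that $\tilde V=V+\varepsilon x$ has $\varrho(\tilde V)=0$. By monotonicity, $\tilde\mu$ lies stochastically below $\mu$. Hence $\tilde\kappa/\tilde R^2\ge\kappa/R^2+\varepsilon>0$, and so $a=\min\operatorname{supp}\tilde\mu$ is positive. Both measures live on $[a,\infty)$. For $0\le x<a$,
$$(\tilde W-W)'(x)=\varepsilon+2\int\frac{d(\tilde\mu-\mu)(y)}{y-x}\ge\varepsilon.$$
But $\tilde W-W$ is nonnegative at $0$ and nonpositive at $a$. This contradiction shows that $\varrho(\tilde V)>0$, and therefore that $V$ is critical. ∎

## 3 From Singular Values to Eigenvalues

Let $\gamma\ge0$, and let $x=(x_i)$ be a nonnegative summable sequence. Take independent infinite matrices $\Gamma_k$ of independent standard complex Gaussians. For $\gamma|z|^2<1$, put
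$$\Gamma(z)=\sum_{k\ge1}\gamma^{(k-1)/2}z^k\,\Gamma_k,\qquad D_{\gamma,x}(z)=\sum_I\sqrt{x_I}\,\det\Gamma(z)_{II}.\tag{3.1}$$
The second sum is over finite sets of indices, and $x_I=\prod_{i\in I}x_i$. For finitely supported $x$ it equals $\det(1+\mathrm{diag}(\sqrt{x_i})\,\Gamma(z))$.

Rotating the phases of the rows shows that the terms are orthogonal. With $v=|z|^2/(1-\gamma|z|^2)$,
$$\mathbb E|D_{\gamma,x}(z)|^2=\sum_I|I|!\,v^{|I|}x_I=\int_0^\infty e^{-s}\prod_i(1+svx_i)\,ds.\tag{3.2}$$
This is finite, since $\sum\log(1+svx_i)=o(s)$. Thus (3.1) defines a random analytic function with value $1$ at the origin.

This function is continuous in $x\in\ell^1$, in mean square and locally uniformly in $z$. To see this, replace $x_I$ by $(\sqrt{x_I}-\sqrt{x'_I})^2$ in the sum (3.2), and use that an $\ell^1$-convergent sequence has a dominated subsequence.

Insert the singular value decomposition of $G_0$ in (1.3). By unitary invariance of the other $G_k$, the ratio of (1.3) to $\det G_0$ has the law of
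$$D_{1,x},\qquad (x_i)=\text{the eigenvalues of }\tfrac\tau n\,(G_0^\dagger G_0)^{-1}.\tag{3.3}$$
Here and below, a random $x$ is taken independent of the $\Gamma_k$.

**Proposition 5.** *Let $x^N_1\ge\dots\ge x^N_N\ge0$ satisfy*
$$x_i^N\to x_i\ \text{ for each }i,\qquad\sum_ix_i^N\to\gamma+\sum_ix_i<\infty.\tag{3.4}$$
*Let $B_N=U\,\mathrm{diag}(\sqrt{Nx_i^N})$, with $U$ Haar unitary. Then, in law and locally uniformly on $\{\gamma|z|^2<1\}$,*
$$\det(1-zB_N)\longrightarrow\exp\Big(\sum_{k\ge1}\frac{\gamma^{k/2}\eta_kz^k}{\sqrt k}\Big)\,D_{\gamma,x}(z),\tag{3.5}$$
*where the $\eta_k$ are further independent standard complex Gaussians.*

For bounded singular values only the exponential factor is present; it appears in [18].

*Proof.* It suffices to prove tightness and joint convergence of the Taylor coefficients [12].

*Tightness.* The principal minors of $U$ are orthogonal, and those of size $k$ have mean square $\binom Nk^{-1}$. The beta integral gives
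$$\mathbb E|\det(1-zB_N)|^2=(N+1)\int_0^1\prod_i\big(1-s+sN|z|^2x_i^N\big)\,ds.$$
Let $|z|\le r$ with $\gamma r^2<1$. Choose $L$ and $\vartheta<1$ such that $r^2\frac N{N-L}\sum_{i>L}x_i^N\le\vartheta$ for large $N$. By the inequality of arithmetic and geometric means, the integrand is at most
$$(1+CNs)^L\,e^{-(N-L)(1-\vartheta)s}.$$
The second moment is therefore bounded, which gives tightness.

*Truncation.* Choose $L_N\to\infty$ so slowly that $\sum_{i\le L_N}x_i^N\to\sum x_i$. Since $x_i^N\le C/i$,
$$\sum_{i>L_N}x_i^N\to\gamma,\qquad\sum_{i>L_N}(x_i^N)^l\to0\quad(l\ge2).\tag{3.6}$$
Fix $L$, and replace $x_i^N$ by zero for $L<i\le L_N$. By orthogonality, this changes the $k$-th coefficient by at most $C_k\sum_{i>L}x_i+o(1)$ in mean square. We may thus treat the truncated matrix and let $L\to\infty$ afterwards.

Put $\hat U=\sqrt N\,U$ and $Y=\mathrm{diag}(\sqrt{x_i^N}\,1_{i>L_N})$. As a formal power series, the truncated determinant is
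$$\exp\Big(-\sum_k\frac{z^k}k\,\mathrm{tr}(\hat UY)^k\Big)\ \det_{i,j\le L}\Big(\delta_{ij}-\sqrt{x_i^N}\sum_{k\ge1}z^k\big[(\hat UY)^{k-1}\hat U\big]_{ij}\Big).$$
It remains to show that these traces and matrix entries converge to independent centered complex Gaussians, with variances $k\gamma^k$ and $\gamma^{k-1}$ respectively.

*Moments.* Mixed moments with unequal numbers of factors $\hat U$ and $\overline{\hat U}$ vanish. With equal numbers, the Weingarten formula [19] is a sum over a matching $\pi$ of the row indices and a matching $\pi'$ of the column indices. The weight of a term tends to $1$ if $\pi=\pi'$, and to $0$ otherwise.

Draw each trace as a directed cycle and each entry as a directed path, with one edge for each $\hat U$. Internal vertices carry summed indices greater than $L_N$, so they cannot be matched to endpoints. Each internal vertex occurs once as a row index and once as a column index. The two matchings therefore divide the internal vertices into loops, and a loop through $2l$ vertices contributes $\sum_{i>L_N}(x_i^N)^l$.

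By (3.6), only terms with $\pi=\pi'$ and all $l=1$ survive. These are the isomorphisms from the unconjugated graph to the conjugated graph that preserve endpoint labels. Each contributes one factor $\gamma$ per internal vertex of the unconjugated graph. A cycle of length $k$ has $k$ rotations, so the limits are the required Gaussian moments. ∎

The exponential in (3.5) has no zeros. By Hurwitz's theorem, the zeros of $\det(1-zB_N)$ converge to those of $D_{\gamma,x}$. By Skorokhod's representation, the same holds for random $x^N$, independent of $U$, when (3.4) holds jointly in law.

## 4 The Gas of Singular Values near the Origin

In this section $V$ is critical, $V_N\to V$, and $0<\tau<\infty$. Replacing $\phi$ by $\phi/R$, we assume $R=1$. A subscript $N$ marks the quantities of Section 2 associated with $V_N$. All the supports lie in a fixed interval $[0,A]$, and $N$ is taken large.

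We use the variable $\xi=N\sigma$. The points $\xi_i=N\sigma_i$ form a determinantal process. Its kernel $K_N$ is that of the orthogonal projection of $L^2(\mathbb R_+)$ onto
$$\mathcal H_N=\{Pw_N:\deg P<N\},\qquad w_N(\xi)=e^{-\frac N2(V_N(\xi/N)-\ell_N)}.$$
Let $\nu_N$ be the image of $N\mu_N$ under $x\mapsto Nx$. Its density is $\pi^{-1}\sqrt{Q_N(\xi)_+/\xi}$, where, by (2.4),
$$Q_N(\xi):=Nq_N(\xi/N)\longrightarrow\tau-\kappa^2\xi/4\tag{4.1}$$
locally uniformly. Define
$$h_N(\xi)=N\int\log|\xi/N-x|\,d\mu_N(x)+\log|w_N(\xi)|,\qquad\xi\in\mathbb C.$$
On $\mathbb R_+$ this equals $-\frac N2W_N(\xi/N)\le0$. It vanishes on $\operatorname{supp}\nu_N$, which contains $0$. Off the support,
$$y_N:=2\partial_\xi h_N=F_N(\xi/N)-\tfrac12V_N'(\xi/N),\qquad y_N^2=-Q_N(\xi)/\xi.$$
For $|\xi|\le2AN$ we have $|Q_N(\xi)|\le C(1+|\xi|)$, and so
$$|y_N(\xi)|\le C(1+|\xi|^{-1/2}).\tag{4.2}$$
The same bound holds for $F_N(\xi/N)$ at all nonreal $\xi$.

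Any limit $y$ of $y_N$ on $\mathbb C\setminus\mathbb R_+$ is a square root of $\kappa^2/4-\tau/\xi$. Since $F_N(-u/N)$ increases with $u>0$, the branch must be $y(-u)=-\sqrt{\kappa^2/4+\tau/u}$. Integrating from $0$ and using (4.2), we find that $h_N\to h$ locally uniformly on $\mathbb C$, where
$$h(\xi)=\begin{cases}2\sqrt\tau\,|\mathrm{Im}\sqrt\xi|,&\kappa=0,\\ \int\log|\xi-t|\,d\nu(t)-\frac\kappa2\,\mathrm{Re}\,\xi+\text{const},&\kappa>0.\end{cases}\tag{4.3}$$
In the second case $\nu$ has density $\pi^{-1}\sqrt{\tau/t-\kappa^2/4}$ on $[0,\beta]$, where $\beta=4\tau/\kappa^2$. Its total mass is $\alpha=\tau/\kappa$.

**Lemma 6.** *For $f\in\mathcal H_N$ and $\xi\in\mathbb C$, we have $|f(\xi)|\le C\|f\|_2\,e^{h_N(\xi)}$.*

*Proof.* The function $\log|f|-h_N$ is subharmonic off $\operatorname{supp}\nu_N$ and tends to $-\infty$ at infinity. The maximum $M$ of $|f|e^{-h_N}$ is therefore attained at a point $\xi_0$ of the support, where $|f(\xi_0)|=M$. By (4.2), $|f|\le CM$ on $|\xi-\xi_0|\le2$. Cauchy's estimate then gives $|f|\ge M/2$ on $[\xi_0,\xi_0+c]$. Hence $M\le C\|f\|_2$. ∎

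The kernels $K_N$ thus form a normal family. Let $K$ be a subsequential limit. Along that subsequence, $(\xi_i)$ converges on $\mathbb R_+$ to the determinantal process with kernel $K$. The operator $K$ is a weak limit of orthogonal projections, so $0\le K\le1$.

Call $f$ a *local limit* if it is a locally uniform limit, along a subsequence, of functions $f_N\in\mathcal H_N$ with bounded norms. Call it a *strong limit* if $f_N\to f$ in $L^2(\mathbb R_+)$ for some $f_N\in\mathcal H_N$. For compactly supported $g$, the function $Kg=\lim K_Ng$ is a local limit. Consequently:

$$\textit{the range of $K$ lies in the closed span of the local limits, and $K$ fixes every strong limit.}\tag{4.4}$$

### 4.1 The Bessel Case

**Proposition 7.** *If $\kappa=0$, then, locally uniformly on $\mathbb C^2$,*
$$K_N(\xi,\xi')\to K^\tau(\xi,\xi'):=\int_0^\tau J_0(2\sqrt{s\xi})\,J_0(2\sqrt{s\xi'})\,ds.$$

*Proof.* The Hankel transform with kernel $J_0(2\sqrt{s\xi})$ is unitary on $L^2(\mathbb R_+)$. So $K^\tau$ is the projection onto the image $\mathcal B$ of $L^2(0,\tau)$.

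*Local limits lie in $\mathcal B$.* A local limit $f$ is square integrable on $\mathbb R_+$ and satisfies $|f|\le Ce^h$. Thus $f(k_1^2+k_2^2)$ is entire on $\mathbb C^2$, lies in $L^2(\mathbb R^2)$, and is bounded by $Ce^{2\sqrt\tau|\mathrm{Im}\,k|}$. By the Paley–Wiener theorem, its radial Fourier transform is supported in the disk of radius $2\sqrt\tau$. This says that $f\in\mathcal B$.

*Strong limits are dense in $\mathcal B$.* Let $j_k\in((k-1)\pi,k\pi)$ be the positive zeros of $J_0$. The function $J(\xi)=J_0(2\sqrt{\tau\xi})$ has zeros $s_k=j_k^2/4\tau$. For $k\le N$, let $t_k$ be the least point with $\nu_N[0,t_k]=j_k/\pi$. By (4.1), $t_k\to s_k$ for each $k$. Put
$$P_N(\xi)=c_Nw_N(\xi)\prod_{k\le N}(\xi-t_k),\qquad P_N(-1)=J(-1).$$

The discrepancy $d(t)=\#\{k:t_k\le t\}-\nu_N[0,t]$ satisfies $|d|\le1$, and vanishes at $0$ and for large $t$. Moreover,
$$\log|P_N(\xi)|-h_N(\xi)=O(1)-\int_0^\infty d(t)\,\partial_t\log\frac{|\xi-t|}{1+t}\,dt.$$
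For $|\mathrm{Im}\,\xi|\ge1$, the logarithm in the integral is bounded in absolute value by $\log(2+|\xi|)$. It has at most two intervals of monotonicity in $t$. Hence
$$|P_N(\xi)|\le C(2+|\xi|)^4\,e^{h_N(\xi)}.\tag{4.5}$$
This bound extends to $|\mathrm{Im}\,\xi|<1$. Indeed, moving $\xi$ vertically to $\mathrm{Re}\,\xi\pm i$ increases every $|\xi-t_k|$. It changes $\int\log|\xi-t|\,d\nu_N$ by $O(1)$, by the bound on $F_N$.

Every subsequential limit of $P_N$ is thus entire of order at most $\frac12$, with zeros $s_k$. Hadamard's theorem gives $P_N\to J$. For fixed $M$ and a polynomial $r$ of degree at most $M-5$, the function
$$\frac{r(\xi)P_N(\xi)}{\prod_{k\le M}(\xi-t_k)}$$
belongs to $\mathcal H_N$. By (4.5) it is bounded by $C/(1+\xi)$ on $\mathbb R_+$, so it converges in $L^2$. Writing $e_k=J/(\xi-s_k)$, we obtain as strong limits all finite sums $\sum c_ke_k$ with $\sum c_ks_k^l=0$ for $0\le l\le3$.

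The $e_k$ are the Fourier–Bessel orthogonal basis of $\mathcal B$, and Lommel's integral gives $\|e_k\|_2^2=1/s_k$. Suppose that $g\in\mathcal B$ is orthogonal to all these sums. Then $\langle e_k,g\rangle$ is a polynomial in $s_k$. Since it tends to zero, it vanishes identically, and $g=0$. The proposition follows from (4.4). ∎

### 4.2 The Laguerre Case

Now let $\kappa>0$. By (2.4), there is $\epsilon>0$ with $q_N'\le-c<0$ on $[0,3\epsilon]$. The support of $\nu_N$ then consists of an interval $[0,\beta_N]$ and a subset of $[3\epsilon N,AN]$. We have $\beta_N\to\beta$ and $\alpha_N:=\nu_N[0,\beta_N]\to\alpha$.

Let $\mathcal L_n$ be the span of $\xi^de^{-\kappa\xi/2}$ for $0\le d<n$. The projection onto $\mathcal L_n$ is the kernel of the eigenvalues of $G_0^\dagger G_0/\kappa$, with $G_0$ of size $n$.

**Proposition 8.** *If $|\alpha-n|<\frac12$, then $K_N$ converges to the projection onto $\mathcal L_n$. If $\alpha=n+\frac12$, every limit of $(\xi_i)$ is a mixture of the processes associated with $\mathcal L_n$ and $\mathcal L_{n+1}$.*

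*Proof.* By Lemma 6 and (4.3), a nonzero local limit $f=\lim f_N$ is $e^{-\kappa\xi/2}$ times a polynomial, of degree $d$ say.

*We first show that $d\le\alpha-\frac12$.* Put $u_N=\log|f_N|-h_N\le C$ and $M_N(r)=\max_{|\xi|=r}u_N$. Let $S_\eta$ be the closed real $\eta$-neighbourhood of the zeros of $q$ in $\mathbb R_+$, and let $E_\eta=\operatorname{supp}\mu\cup S_\eta$. For fixed small $\eta$ and large $N$,
$$E_\eta\setminus S_\eta\subset\operatorname{supp}\mu_N\subset E_\eta.$$
On $E_\eta\setminus S_\eta$ we have $u_N(Nx)=\log|f_N(Nx)|$. Fix $0<\delta<\frac12$. Since $\int_0^\infty|f_N(Nx)|^2dx\le C/N$, we have $u_N(Nx)\le-(\frac12-\delta)\log N$ there, outside a set of length $O(N^{-2\delta})$.

Consider harmonic measure for the complement of $E_\eta$, seen from the circle $|x|=\epsilon$. It is absolutely continuous, because $E_\eta$ is a finite union of intervals. The exceptional set therefore has harmonic measure $o(1)$. The harmonic measure of $S_\eta$ tends to zero with $\eta$, because finite sets are polar. Both statements are uniform on the circle, by Harnack's inequality. Subharmonicity now gives
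$$\limsup_N\frac{M_N(\epsilon N)}{\log N}\le-\frac12.$$

The function $M_N$ is convex in $\log r$ for $\beta_N<r<3\epsilon N$. Its limit thus has slope at most $-\frac12$. That limit is $(d-\alpha)\log r+O(1)$ as $r\to\infty$, so $d\le\alpha-\frac12$.

*Conversely, $\xi^de^{-\kappa\xi/2}$ is a strong limit if $d<\alpha-\frac12$.* Let $\chi_N$ be the restriction of $N\mu_N$ to $[3\epsilon,A]$. The Appendix constructs polynomials $T_N$ of degree less than $N-d$, with zeros in $[3\epsilon,A]$, such that
$$\Lambda_N(x):=\log|T_N(x)|-\int\log|x-t|\,d\chi_N(t)$$
satisfies
$$\Lambda_N\le C\ \text{ on }\mathbb R,\qquad|\Lambda_N|\le C\ \text{ on the disk }|x|\le2\epsilon.\tag{4.6}$$
Let $g_N(\xi)$ be the multiple of $T_N(\xi/N)w_N(\xi)$ with $g_N(0)=1$. Then
$$\log|g_N(\xi)|=\Lambda_N(\xi/N)+h_N(\xi)-\int_0^{\beta_N}\log|\xi-t|\,d\nu_N(t)+c_N,$$
and evaluation at $0$ shows that $c_N$ is bounded. Since $\Lambda_N$ is harmonic and bounded near $0$, we have $\Lambda_N(\xi/N)-\Lambda_N(0)\to0$ locally uniformly. By (4.3), $g_N\to e^{-\kappa\xi/2}$ locally uniformly. For real $\xi\ge2\beta$, the same formula gives $|g_N(\xi)|\le C\xi^{-\alpha_N}$. Hence $\xi^dg_N\in\mathcal H_N$ converges in $L^2$.

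If $|\alpha-n|<\frac12$, these two facts and (4.4) identify $K$. If $\alpha=n+\frac12$, they show that $K$ is the projection onto $\mathcal L_n$ plus $\vartheta$ times the projection onto $\mathcal L_{n+1}\ominus\mathcal L_n$, for some $\vartheta\in[0,1]$. The correlation functions are affine in $\vartheta$, so the process is the stated mixture. ∎

### 4.3 The Sum of Reciprocals

Local convergence does not by itself give the second condition in (3.4), since the points between the scales $\xi\sim1$ and $\xi\sim N$ could contribute. We now supply that condition.

Let $\theta_1<\theta_2<\cdots$ be the limiting points, with $\theta_i=\infty$ when there are fewer than $i$ of them. In the half-integer case we work along a convergent subsequence.

**Proposition 9.** *Jointly in law, $1/\xi_i\to1/\theta_i$ for all $i$, and*
$$\sum_i\frac1{\xi_i}\longrightarrow1+\sum_i\frac1{\theta_i}<\infty.$$

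*Proof.* Suppose first that $\kappa>0$. On $[2\beta,2\epsilon N]$ we have $Q_N\le-c\xi$, and $y_N(2\beta)<0$. Hence $h_N'\le-c'$ on this interval. Lemma 6 gives $K_N(\xi,\xi)\le Ce^{-c'\xi}$ on $[0,2\epsilon N]$. The probability of a point in $[L,2\epsilon N]$ is thus uniformly small for large $L$. The points beyond $2\epsilon N$ contribute
$$\frac1N\sum_{\sigma_i>2\epsilon}\frac1{\sigma_i}\longrightarrow\int\frac{d\mu}x=1.$$

Now let $\kappa=0$, and put $S_N(u)=\sum_i(\xi_i+u)^{-1}$ for $u>0$. Let $X$ be multiplication by $\xi$. On $\mathcal H_N$, the operators $K_N(X+u)^{-1}K_N$ and $(K_NXK_N+u)^{-1}$ both lie between $0$ and $1/u$. They agree on the functions $(\xi+u)Pw_N$ with $\deg P<N-1$, which form a subspace of codimension one. Their traces therefore differ by at most $1/u$.

The first trace is $\mathbb ES_N(u)$. The eigenvalues of $K_NXK_N$ are the zeros of the $N$-th orthogonal polynomial. By the Christoffel–Darboux formula, they interlace the $N-1$ zeros of $K_N(\cdot,0)$. It follows that
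$$\mathbb ES_N(u)\le\frac2u+\partial_u\log\frac{K_N(-u,0)}{w_N(-u)}.$$
Here $\partial_u\log w_N(-u)\to V'(0)/2=-1$, by (1.2). Also $K^\tau(-u,0)=\int_0^\tau I_0(2\sqrt{su})\,ds$, whose logarithmic derivative is at most $\sqrt{\tau/u}$. Proposition 7 gives
$$\limsup_N\mathbb ES_N(u)\le1+\frac2u+\sqrt{\frac\tau u}.\tag{4.7}$$

In the other direction, $S_N(u)\ge N^{-1}\sum(\sigma_i+\eta)^{-1}$ for every fixed $\eta>0$ and large $N$. The law of large numbers gives $\mathbb E(1-S_N(u))_+\to0$. Together with (4.7), this shows that
$$\lim_{u\to\infty}\limsup_N\mathbb E|S_N(u)-1|=0.$$

Finally, write
$$\sum_i\frac1{\xi_i}=S_N(u)+\sum_i\frac u{\xi_i(\xi_i+u)}.$$
The terms of the last sum with $\xi_i>L$ contribute at most $uS_N(u)/L$. That sum therefore converges, jointly with the points, to $\sum u/(\theta_i(\theta_i+u))$. As $u\to\infty$, this increases to $\sum1/\theta_i$. The latter is almost surely finite, by (4.7), Fatou's lemma and $\theta_1>0$. ∎

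## 5 Universality of the Transition

We now prove Theorem 1, again with $R=1$. The eigenvalues of $\phi$ are the zeros of $\det(1-z\phi^{-1})$. The matrix $\phi^{-1}$ is unitarily conjugate to a matrix of the form $B_N$ in Proposition 5, with $x_i^N=1/(N\sigma_i)$.

**Part (d).** This part uses only that $V_N$ converges to some potential and that $\tau_N=N\varrho(V_N)\to\infty$. Repeat Section 4 in the variable $\xi=N\tau_N\sigma$. Now
$$y_N=\frac{F_N-\frac12V_N'}{\tau_N},\qquad y_N^2=-\frac{Q_N}\xi,\qquad Q_N(\xi)=\frac{q_N(\xi/N\tau_N)}{q_N(0)},$$
where $F_N$ and $V_N'$ are evaluated at $\xi/N\tau_N$. For $|\xi|\le2AN\tau_N$ we have $|Q_N-1|\le C|\xi|/\tau_N^2$.

Thus (4.1) and (4.2) hold with $\tau=1$ and $\kappa=0$, and so do Lemma 6 and Proposition 7. The only change is that $\partial_u\log w_N(-u)\to0$. In place of (4.7) we obtain
$$\limsup_N\mathbb ES_N(u)\le2/u+u^{-1/2}.\tag{5.1}$$
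The last step of Proposition 9 then gives, jointly in law,
$$1/\xi_i\to1/b_i,\qquad\sum1/\xi_i\to\sum1/b_i,\tag{5.2}$$
where $(b_i)$ is the Bessel process with kernel $K^1$.

By Proposition 5 with $\gamma=0$, the eigenvalues of $\sqrt{\tau_N}\,\phi$ converge to the zeros of $D_{0,(1/b_i)}$. This limit does not depend on the potentials. For $V_N(x)=x$ we have $\tau_N=N$, and the limit is the infinite Ginibre process [20].

**Part (b).** We first identify $\mathcal Z_{\infty,\tau}$. Apply (5.2) to the Gaussian ensemble of size $n$, for which the $\xi_i$ are the eigenvalues of $nG_0^\dagger G_0$. The parameters in (3.3) are $x_i=\tau/\xi_i$. By (5.2) and Scheffé's lemma, they converge in law in $\ell^1$ to $(\tau/b_i)$. Continuity of $D_{1,x}$ shows that the limit in Theorem 2 exists, and that
$$\mathcal Z_{\infty,\tau}=\text{the zero set of }D_{1,(\tau/b_i)}.\tag{5.3}$$

The process with kernel $K^\tau$ is $(b_i/\tau)$. For the ensemble (1.1), Propositions 7 and 9 therefore give (3.4) with $\gamma=1$ and $x_i=\tau/b_i$. Proposition 5 and (5.3) prove (b).

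**Part (c).** Propositions 8 and 9 give (3.4) with $\gamma=1$ and with $x$ the eigenvalues of $\kappa(G_0^\dagger G_0)^{-1}$. By Proposition 5 and (3.3), the limit is $\mathcal Z_{n,n\kappa}$. The same argument along subsequences gives the mixtures.

**Part (a).** Fix $\tau'>0$. By Lemma 4 and continuity of $\varrho$, there are positive $\varepsilon_N\to0$ with $N\varrho(V_N+\varepsilon_Nx)=\tau'$. By monotonicity, $\sum x_i^N$ is stochastically bounded by the same sum for these new potentials. The limit of that sum, given by Proposition 9, tends to $1$ as $\tau'\to0$.

On the other hand, the law of large numbers gives $\sum_{i\ge2}x_i^N\ge1-o(1)$ in probability. Hence $\sum x_i^N\to1$ and $x_1^N\to0$. Proposition 5 applies with $\gamma=1$ and $x=0$, and $D_{1,0}\equiv1$ has no zeros. ∎

## 6 Correlations of the Critical Process

We complete the proof of Theorem 2. Let $D_n$ be the ratio of (1.3) to $\det G_0$, and let $D$ be the function in (5.3). We have shown that $D_n\to D$ in law. Put $v(z)=|z|^2/(1-|z|^2)$ and
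$$Y_n(z)=\log|D_n(z)|^2-n\log\big(1+\tau v(z)/n\big).$$
Let $G(z)$ be the matrix in (1.3), divided by $\sqrt{1+\tau v(z)/n}$. It is a standard Gaussian matrix, and
$$Y_n(z)=\log|\det G(z)|^2-\log|\det G(0)|^2.$$
The pair $(G(z),G(0))$ is exchangeable, so $Y_n(z)$ has a symmetric law.

*Convergence of moments.* Let $\xi_i$ be the eigenvalues of $nG_0^\dagger G_0$. For any $u>0$, (3.2) gives $\mathbb E(|D_n(z)|^2\mid\xi)\le A_nA_n'$, where
$$A_n=\prod_i\Big(1+\frac u{\xi_i}\Big),\qquad A_n'=\int_0^\infty e^{-s}\prod_i\Big(1+\frac{s\tau v}{\xi_i+u}\Big)ds.$$
For $g\ge0$, Hadamard's inequality for the correlation functions gives
$$\mathbb E\prod(1+g(\xi_i))\le\exp\,\mathbb E\sum g(\xi_i).$$
By (5.1), we can fix $u$ so that $\tau v\,\mathbb ES_n(u)\le\frac12$ for large $n$. Then $\mathbb EA_n'\le2$. Also $\mathbb EA_n^{1/2}\le C$, by (5.1) and the bound $K_n(\xi,\xi)\le C$ from Lemma 6. Therefore
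$$\mathbb E|D_n(z)|^{1/2}\le(\mathbb EA_n^{1/2})^{1/2}\,(\mathbb EA_n')^{1/4}\le C.$$
By symmetry, $\mathbb Ee^{|Y_n(z)|/4}\le2C$. All joint moments of $Y_n$ thus converge to those of $Y=\log|D|^2-\tau v$.

*The density.* The sum of $f$ over the zeros of $D$ is $\frac1{4\pi}\int\Delta f\,\log|D|^2$. Since $\mathbb EY=0$, the mean density is $\tau\Delta v/4\pi$. This is (1.4).

*The covariance.* The entries of $G(z)$ and $G(w)$ have a correlation coefficient $\rho$ with
$$|\rho|^2=1-\frac\tau n\,d(z,w)^2+O(n^{-2}),\qquad d(z,w)^2:=\sum_{k\ge1}|z^k-w^k|^2.$$
Up to a phase, the two matrices are two positions of a stationary Ornstein–Uhlenbeck process. Its squared singular values are Laguerre diffusions conditioned not to collide [21].

The eigenfunctions of their transition operator are Slater determinants of the Laguerre polynomials $L_k$, divided by the determinant built from $L_0,\dots,L_{n-1}$. Replacing one $L_j$ by $L_k$, with $j<n\le k$, gives eigenvalue $|\rho|^{2(k-j)}$. The centered linear statistic $\log|\det G|^2$ involves only these eigenfunctions. Up to sign, its coefficients are
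$$\int_0^\infty L_jL_k\,e^{-x}\log x\,dx=-\frac1{k-j}.$$
There are $\min(l,n)$ such pairs with $k-j=l$. Hence
$$\mathbb E\big(Y_n(z)-Y_n(w)\big)^2=2\sum_{l\ge1}\frac{\min(l,n)}{l^2}\big(1-|\rho|^{2l}\big)\longrightarrow2\Psi\big(\tau d(z,w)^2\big).$$
The limit is a Riemann sum in $s=l/n$, dominated by $C\min(1,s^{-2})$. Since $\int\Delta f=\int\Delta g=0$, this proves (1.5).

*The number of points.* We have $\Psi(t)=\log t+\text{const}+o(1)$ as $t\to\infty$. The average of $\log|D|^2$ over $|z|=r$ has mean $\tau v(r)$ and variance at most $2\Psi(\tau v(r))$. It therefore tends to infinity in probability as $r\to1$. By Jensen's formula, it stays bounded whenever $D$ has finitely many zeros. ∎

Formula (1.5) shows that the process has long-range correlations. Summing the geometric series,
$$d(z,w)^2=\frac{|z-w|^2\,(1-|zw|^2)}{(1-|z|^2)(1-|w|^2)\,|1-z\bar w|^2}.$$
For nonzero $f,g\ge0$ with disjoint supports, (1.5) tends as $\tau\to\infty$ to
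$$\frac1{\pi^2}\iint f(z)\,g(w)\sum_{k\ge1}k^3|zw|^{2k-2}\,d^2z\,d^2w>0.$$
Such covariances are nonpositive for a determinantal process with a Hermitian kernel. For large $\tau$, the process $\mathcal Z_{\infty,\tau}$ is therefore not of that type.

## 7 Phase Transitions in the Quartic and Sextic Ensembles

### 7.1 The Quartic Ensemble

Let $V=2m^2x+gx^2$. The equilibrium measure is computed in [1]. For $m^2\le-\sqrt{2g}$ it is a semicircle law, and $\varrho=0$. For $m^2\ge-\sqrt{2g}$,
$$q(w)=(c+gw)^2(b-w),\qquad c=\frac{2m^2+\sqrt{m^4+6g}}3,\qquad b=\frac{2(\sqrt{m^4+6g}-m^2)}{3g}.$$
At $m^2=-\sqrt{2g}$ we have $c=0$, $b=2\sqrt{2/g}$ and $R^{-2}=\sqrt{2g}$. Thus $\kappa=0$.

For $m^2=-\sqrt{2g}+\delta$ with $\delta\downarrow0$, we have $c\sim\delta/2$. Hence
$$\tau_N=NR^2bc^2\sim\frac{N\delta^2}{2g}.$$
With $\delta=t\sqrt{2g/N}$ this gives $\tau=t^2$, and Theorem 1 gives the process limits in Corollary 3.

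By Theorem 2, the limit for $t>0$ is almost surely nonempty, so the smallest modulus converges in law. The limiting modulus is positive, because $D(0)=1$. It lies below any given $r>0$ with positive probability, by (1.4). It is therefore not constant. This proves Corollary 3.

### 7.2 The Sextic Ensemble

Fix $0<a<b$. Define $e\in(0,a)$ and $c>0$ by
$$\int_0^a(x-e)\sqrt{(a-x)(b-x)}\,dx=0,\qquad\frac1c=\frac{(b-a)^2}8\Big(\frac{a+b}2-e\Big).$$
Let $\frac12V'(w)$ be the polynomial part at infinity of $c(w-e)\sqrt{(w-a)(w-b)}$. Then $V$ is cubic, so the ensemble is sextic in $\phi$.

Consider the probability density $\frac c\pi(x-e)\sqrt{(x-a)(b-x)}$ on $[a,b]$. Its function $W$ vanishes on $[a,b]$ and increases beyond $b$. On $[0,a]$ it has derivative $2c(e-x)\sqrt{(a-x)(b-x)}$, so $W(0)=0$ and $W>0$ on $(0,a)$. This density is therefore the equilibrium measure. By Lemma 4, $V$ is critical, with
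$$\kappa=2R^2ce\sqrt{ab}>0.$$
As $a/b$ runs from $0$ to $1$, $\kappa$ runs from $0$ to $\infty$. Every positive value of $\kappa$ thus occurs.

**Corollary 10.** *For this $V$, let $t>0$ and*
$$V_N(x)=V(x)+\frac{2t\log N}{N\sqrt{ab}}\,x.$$
*If $|t-n|<\frac12$ for an integer $n$, the eigenvalues of $\phi/R$ in $\mathbb D$ converge to $\mathcal Z_{n,n\kappa}$.*

*Proof.* Let $\mu_\varepsilon$ and $W_\varepsilon$ belong to $V+\varepsilon x$, for small $\varepsilon>0$. The zeros $0,a,b$ of $q$ are simple, and $W>0$ at its remaining zero $e$. By continuity and Lemma 4, $\mu_\varepsilon$ is supported on a small interval at the origin and an interval $[a_\varepsilon,b_\varepsilon]$ close to $[a,b]$.

By (2.3) and (2.4), the small interval has mass $s\sim R^2\varrho(V+\varepsilon x)/\kappa$ and length of order $s$. The integral of $\log(1/x)$ over it is $s\,(\log(1/s)+O(1))$.

For an interval $I=[a',b']$ near $[a,b]$, let $\omega$ be its harmonic measure seen from $0$. Let $\mathcal G\ge0$ be the Green's function of its complement with pole at $0$. Then
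$$\int x\,d\omega=\sqrt{a'b'},\qquad\int\log|x-y|\,d\omega(x)-\log|y|=\mathcal G(y)-\mathcal G(\infty).$$
Since $W_\varepsilon(0)=W(0)=0$, integration against $\omega-\delta_0$ gives
$$\int(W_\varepsilon-W)\,d\omega=\varepsilon\sqrt{a'b'}-2\int\mathcal G\,d(\mu_\varepsilon-\mu).$$
For $I=[a,b]$, the left side is nonnegative and $\int\mathcal G\,d\mu=0$. For $I=[a_\varepsilon,b_\varepsilon]$, the left side is nonpositive and only the small interval contributes to $\int\mathcal G\,d\mu_\varepsilon$. These two inequalities give
$$2s\log(1/s)\sim\varepsilon\sqrt{ab}.$$
For the stated $V_N$ this means $Ns\to t$, that is, $\tau_N/\kappa\to t$. Theorem 1(c) applies. ∎

When $\kappa=1$, the eigenvalues in the hole pass successively through the Peres–Virág process and all of Krishnapur's determinantal processes $\mathcal Z_{n,n}$ as $t$ increases.

## Appendix: A Note on Discretizing the Equilibrium Measure

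We construct the polynomials $T_N$ of (4.6) by placing zeros at centers of mass, as in [14].

Fix a closed interval in $[3\epsilon,A]$ on which $q>0$. Let $\lambda$ be the uniform measure on it with mass $2p+d+1$. For large $N$, the measure $\psi=\chi_N-\lambda$ is positive, and its support has at most $2p$ components. On each component, its density lies between two constant multiples of $N|q_N|^{1/2}$.

The polynomials $q_N$ have bounded degree. For intervals $I'\subset I$, the supremum of $|q_N|^{1/2}$ on $I$ is therefore at most $C$ times its average on $I$, and at most $C(|I|/|I'|)^p$ times its supremum on $I'$. If $I$ lies within one component, it follows that
$$c\Big(\frac{|I'|}{|I|}\Big)^{p+1}\le\frac{\psi(I')}{\psi(I)}\le C\,\frac{|I'|}{|I|}.\tag{A.1}$$

Divide each component, from left to right, into cells of mass $1$ and at most one incomplete cell. Let $t_I$ be the center of mass of the cell $I$, and put $T_N(x)=\prod_I(x-t_I)$. Its degree is at most $\psi(\mathbb R)+2p<N-d$. With
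$$\delta_I(x)=\log|x-t_I|-\frac1{\psi(I)}\int_I\log|x-t|\,d\psi(t),$$
we have
$$\Lambda_N(x)=\sum_I\psi(I)\,\delta_I(x)+\sum_I\big(1-\psi(I)\big)\log|x-t_I|-\int\log|x-t|\,d\lambda(t).$$
The coefficients in the second sum add up to less than the mass of $\lambda$. The last two terms together are thus bounded above on $\mathbb R$, and bounded in absolute value on $|x|\le2\epsilon$.

Taylor's formula gives $|\delta_I(x)|\le|I|^2/\mathrm{dist}(x,I)^2$. Summing over $I$ proves the second bound in (4.6). If $x$ is real and $\mathrm{dist}(x,I)\le|I|$, then $\delta_I(x)\le C$, because the normalized density on $I$ is at most $C/|I|$. Hence, for all real $x$,
$$\delta_I(x)\le C\Big(\frac{|I|}{|I|+\mathrm{dist}(x,I)}\Big)^2.\tag{A.2}$$

It remains to sum the right side of (A.2) over one component. We may move $x$ to the nearest point of that component. The cell containing $x$ and the incomplete cell contribute $O(1)$.

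Let $I_k$ be the $k$-th remaining cell on one side of $x$, and let $H_k$ be the convex hull of $x$ and $I_k$. Then $k\le\psi(H_k)\le k+1$. The two sides of (A.1) give
$$\frac{|I_k|}{|H_k|}\le Ck^{-1/(p+1)},\qquad\sum_{2^l\le k<2^{l+1}}\frac{|I_k|}{|H_k|}\le C.$$
Therefore
$$\sum_k\frac{|I_k|^2}{|H_k|^2}\le C\sum_{l\ge0}2^{-l/(p+1)}<\infty,$$
uniformly in $N$ and $x$. This proves the first bound in (4.6). ∎
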